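\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\cW}{\mathcal{W}_{\Pi}}
\newcommand{\cR}{\mathcal{R}_b}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tX}{\widetilde X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp non-asymptotic bounds for the local posteriors of\\ diffusion models conditioned on a pre-trained mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
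\noindent
Many conditional diffusion models work in two stages: a regressor $f$ is pre-trained by least squares, and a diffusion model then learns the law of $Y$ given $f(X)$. Existing convergence bounds control the second stage and take for granted that $Y|f(X)$ is close to $Y|X$. We determine how far this is true for an arbitrary signal $Y\in\R^d$ observed in Gaussian noise. We assume that $f$ has excess risk $\delta$ \emph{per coordinate}, in units of the noise variance, so its total excess risk may grow linearly with $d$. For the whole vector the claim fails: the squared 2-Wasserstein error can be of order $d$, however small $\delta$ is. For pixels, patches and other $b$-dimensional blocks it holds on average, and the worst-case squared error per coordinate has the exact order
\[
\min\{1,\ b/\log(1/\delta)\},
\]
with constants independent of the prior and the dimension. The upper bound holds at every noise level for Lipschitz regressors, and at all but a fraction $2\delta^{1/8}$ of the noise levels for arbitrary ones. The lower bound is attained by a linear regressor. Posterior variances are recovered at a polynomial rate. For random designs we obtain the same upper bound for responses that were never observed.
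\end{abstract}

\tableofcontents

\section{Introduction}
Diffusion models \cite{ho,song} are now a standard way to sample a response $Y$ given an input $X$. A common design first fits a point predictor $f(X)\approx\E[Y|X]$ and then trains a generative model around it. Examples are the classification and regression diffusion model (CARD) \cite{card} and two-stage methods for image restoration \cite{pmrf}. The second stage is meant to supply what the predictor lacks, namely error bars, multiple modes and dependence between coordinates.

Li \cite{li} bounds the 2-Wasserstein distance between the output of CARD and the law of $Y|f(X)$. The object of interest, however, is $Y|X$. The abstract of \cite{li}, and the discussion after its Assumption 4, assert without proof that the two laws are close when $f$ is accurate. This cannot hold in general. If $Y=|X|Z$ with independent standard normal $X$ and $Z$, then $f=0$ is a perfect regressor and says nothing about the conditional spread.

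When $X$ is a Gaussian measurement of $Y$, the exact posterior mean does determine the posterior. A trained network is not exact, and its accuracy is measured per coordinate. A regressor with excess risk $\delta$ per coordinate may discard on the order of $\delta d$ coordinates altogether. Under a general prior, a single discarded coordinate can determine the shape of the posterior of all the others. It is therefore unclear whether such a regressor determines anything beyond the mean, even the variance of a typical pixel. We show that it does, and we find exactly how much it determines.

\subsection{Main contributions}
The main difficulty is that the prior is arbitrary. The posterior need not have decaying correlations or satisfy a functional inequality, and both the total excess risk and the total information loss are unbounded.

\medskip\noindent\textbf{Convergence of local posteriors:}
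The laws of a typical $b$-dimensional block of $Y$ given $f(X)$ and given $X$ differ by $O(b/\log(1/\delta))$ per coordinate in squared Wasserstein distance (Theorem \ref{thm:main}, Corollary \ref{cor:sharp}). The blocks may be taken in any orthonormal basis. For irregular $f$ a small set of noise levels is excluded, and even there $f(X)$ is locally almost as informative as a slightly noisier observation (Theorem \ref{thm:every}). This turns second-stage bounds for CARD into bounds relative to $Y|X$ (Corollary \ref{cor:card}).

\medskip\noindent\textbf{Convergence for unobserved responses:}
Under a random design, and for most sample sizes, near-optimal fitted values determine the posterior law of the response at a new design point (Theorem \ref{thm:design}). No linearity or rank condition is needed.

\medskip\noindent\textbf{A matching lower bound:}
The rate is optimal in both $b$ and $\delta$ (Theorem \ref{thm:lower}). Thus the error vanishes uniformly over priors if and only if $b=o(\log(1/\delta))$. In particular, the assertion of \cite{li} fails uniformly in the dimension for the Wasserstein distance on the whole vector.

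\subsection{Related Work}
\noindent\textbf{Convergence theory for conditional diffusion models.}
The bound of \cite{li} adapts that of Kwon, Fan and Lee \cite{kwon}. Statistical rates for models that condition on $X$ itself are given in \cite{fu,tang,zhu}. Cheng et al.\ \cite{cheng} allow a learned representation under a stability assumption on the conditional score. We assume no regularity of the conditional law.

\medskip\noindent\textbf{Learned summaries and approximate sufficiency.}
Fearnhead and Prangle \cite{fp} proposed the estimated posterior mean as a summary statistic and showed that the exact mean is optimal for point estimation under quadratic loss. Its insufficiency in general motivated other training objectives \cite{chen}. The closest results to ours are those of Oko, Lin, Cai and Mei \cite{oko} and Lin and Mei \cite{linmei}, who show that near-minimizers of contrastive losses are nearly sufficient. Zhai et al.\ \cite{zhai} obtain sufficiency when the summary is trained jointly with a posterior learner. In these works the objective measures the whole conditional law, and the guarantees need a small total excess loss. Our objective sees only the mean, and its total excess is not small. Higher posterior moments can also be computed from derivatives of the exact denoiser \cite{manor}, but this requires $X$ and the denoiser as a function, whereas our second stage receives one approximate output. We know of no earlier bound on posterior marginals in terms of the per-coordinate excess risk that is uniform over priors and dimensions.

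\medskip\noindent\textbf{Sources of the techniques.}
The passage from small entropy per site to local equilibrium is the idea of the entropy method for particle systems \cite{holley,gpv}. Discarding a few channel parameters by monotonicity is standard in Bayes-optimal inference \cite{montanari,bp}. Band-limited smoothing, and the logarithmic rates it gives, come from Wasserstein deconvolution \cite{nguyen,dm}. The lower bound uses the smoothing of lattices by Gaussian noise \cite{mr}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\varphi_s$ for the density of $N(0,sI)$, $W_2$ for the 2-Wasserstein distance and $\KL$ for relative entropy. The image of a measure $\mu$ under $\Pi$ is $\Pi_\#\mu$, and $\hat\mu$ is its characteristic function. The conditional laws of $Y$ are written $q(\cdot|X)$, $q(\cdot|U)$, and so on. The letters $c,C$ denote positive absolute constants, which may change between lines, and $C_K$ depends only on $K$. Our rate function is
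\[
\cR(\eta)=\min\Big\{1,\frac{b}{\log(1/\eta)}\Big\}\quad(0<\eta<1),\qquad \cR(\eta)=1\quad(\eta\ge1).
\]

\subsection{Organization}
Section \ref{sec:back} recalls CARD and the form of Gaussian posteriors. Section \ref{sec:upper} states the upper bounds and outlines their proof. Section \ref{sec:design} treats random designs, and Section \ref{sec:lower} gives the lower bound. The proofs are in the appendices.

\section{Background}\label{sec:back}
\noindent\textbf{CARD.}
Given the pre-trained prediction $U=f(X)$ and a schedule $\beta_t$, the forward process starts at $y_0=Y$ and follows
\[
dy_t=-\tfrac12\beta_t(y_t-U)\,dt+\sqrt{\beta_t}\,dw_t,\qquad 0\le t\le T.
\]
The reverse process starts from $N(U,I)$, uses a learned score, and outputs a law $p(\cdot|U)$. We follow the formulation of \cite{li}, whose target is $q(\cdot|U)$. The original network of \cite{card} also receives $X$.

\medskip\noindent\textbf{Second-stage error.}
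Under regularity conditions that include a one-sided Lipschitz bound on the score network, \cite{kwon,li} give
\begin{equation}\label{eq:li}
W_2\big(q(\cdot|U),p(\cdot|U)\big)\le\Big(2L_1\int_0^T\beta_tM(t)^2dt\Big)^{1/2}+M(T)\,W_2\big(\Law(y_T|U),N(U,I)\big).
\end{equation}
Here $L_1$ is the weighted score matching loss and $M$ is a Gr\"onwall factor. None of our proofs uses \eqref{eq:li}.

\medskip\noindent\textbf{Gaussian posteriors.}
Let $X=Y+\sigma Z$, where $Y\sim\pi$ and $Z\sim N(0,I)$ are independent. The posterior $q_x=q(\cdot|X=x)$ is proportional to $\exp\{(\ip xy-|y|^2/2)/\sigma^2\}\pi(dy)$. Writing $m(x)$ for its mean, we have
\begin{equation}\label{eq:jeff}
\KL(q_x\|q_{x'})+\KL(q_{x'}\|q_x)=\sigma^{-2}\ip{x-x'}{m(x)-m(x')}.
\end{equation}
Hence $m(x)$ determines $q_x$, as in any exponential family. The function $\mmse(\sigma^2)=\E|Y-m(X)|^2$ is nondecreasing and is at most $d\sigma^2$.

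\section{Upper Bound between the Two Conditional Distributions}\label{sec:upper}
\subsection{Assumptions}
\begin{assumption}\label{a:obs}
\textbf{(Gaussian observation).} $X=Y+\sigma Z$ as above, where $\pi$ is any law on $\R^d$ with finite second moment.
\end{assumption}

\begin{assumption}\label{a:mean}
\textbf{(Conditional mean).} $U=f(X)$, where $f:\R^d\to\R^d$ is measurable and, for some $\delta\in(0,1)$,
\[
\E|Y-f(X)|^2-\mmse(\sigma^2)=\E|f(X)-m(X)|^2\le\delta d\sigma^2 .
\]
\end{assumption}

\begin{assumption}\label{a:block}
\textbf{(Balanced blocks).} $\Pi$ is a random $b\times d$ matrix with orthonormal rows, independent of all other variables, and $\E\,\Pi^\top\Pi\preceq\kappa(b/d)I$ for some $\kappa\in[1,1/\delta]$.
\end{assumption}

Assumption \ref{a:block} holds with $\kappa=1$ for a uniformly chosen pixel, for a uniformly placed patch of a periodic image, for a uniformly chosen block from a partition of any orthonormal basis, and for a uniformly random subspace. We measure the local error per coordinate by
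\[
\cW^2(\mu,\nu)=\frac1b\,\E_\Pi W_2^2(\Pi_\#\mu,\Pi_\#\nu).
\]
The quantity $\cW$ satisfies the triangle inequality. Projecting an optimal coupling gives
\begin{equation}\label{eq:proj}
\cW^2(\mu,\nu)\le\frac\kappa d\,W_2^2(\mu,\nu).
\end{equation}

\subsection{Convergence Bound within the Wasserstein metric}
Put
\[
\tau=\delta^{1/4},\qquad J=\frac{\mmse((1+\tau)\sigma^2)-\mmse(\sigma^2)}{d\sigma^2},\qquad\varepsilon=\tau+J .
\]
The increment $J$ is small unless the optimal risk rises abruptly just above the noise level $\sigma^2$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:obs}--\ref{a:block},
\begin{equation}\label{eq:main}
\E\,\cW^2\big(q(\cdot|X),q(\cdot|U)\big)\le C\sigma^2\,\cR(\kappa\varepsilon).
\end{equation}
If $b=1$, then also
\begin{equation}\label{eq:var}
\E\big|\Var(\Pi Y|X,\Pi)-\Var(\Pi Y|U,\Pi)\big|\le C\sigma^2(\kappa\varepsilon)^{1/36}.
\end{equation}
\end{theorem}

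The prior enters only through $J$, and this dependence can be removed in two ways.

\begin{corollary}\label{cor:sharp}
Let Assumptions \ref{a:obs}--\ref{a:block} hold with $\kappa=1$. There is a set $\mathcal N\subset(0,\infty)$, depending only on $\pi$ and $\delta$, that occupies at most a fraction $2\delta^{1/8}$ of every interval $[v,2v]$ and has the following property. If either
\begin{itemize}
\item[(a)] $f$ is Lipschitz with constant at most $\delta^{-1/16}$, and $\sigma$ is arbitrary, or
\item[(b)] $f$ is arbitrary and $\sigma^2\notin\mathcal N$,
\end{itemize}
then $\varepsilon\le5\delta^{1/8}$ and
\begin{equation}\label{eq:sharp}
\E\,\cW^2\big(q(\cdot|X),q(\cdot|U)\big)\le C\sigma^2\min\Big\{1,\frac{b}{\log(1/\delta)}\Big\}.
\end{equation}
\end{corollary}

The next result needs neither (a) nor (b). Let $\tX=X+\sqrt\tau\sigma\xi$, with an independent $\xi\sim N(0,I)$. This is an observation of $Y$ with noise variance $(1+\tau)\sigma^2$. We can imitate it from $U$ alone: draw $X'$ from $\Law(X|U)$ using fresh randomness, and set $\widehat X=X'+\sqrt\tau\sigma\xi$.

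\begin{theorem}\label{thm:every}
Under Assumptions \ref{a:obs}--\ref{a:block}, $\widehat X$ has the same law as $\tX$, and
\[
\E_{x\sim\Law(\tX)}\,\cW^2\big(q(\cdot|\tX=x),\,q(\cdot|\widehat X=x)\big)\le C\sigma^2\,\cR(\kappa\delta^{1/4}).
\]
\end{theorem}

Consequently, take any decision rule based on $(\tX,\Pi)$ and any loss that is 1-Lipschitz in $\Pi Y$. Feeding $\widehat X$ to the same rule raises its average risk by at most $C\sigma(b\,\cR(\kappa\delta^{1/4}))^{1/2}$.

The triangle inequality, \eqref{eq:proj} and \eqref{eq:main} give a guarantee for the two stages together.

\begin{corollary}\label{cor:card}
Under Assumptions \ref{a:obs}--\ref{a:block}, every second-stage law $p(\cdot|U)$ satisfies
\[
\E\,\cW^2\big(q(\cdot|X),p(\cdot|U)\big)\le C\sigma^2\,\cR(\kappa\varepsilon)+\frac{2\kappa}{d}\,\E\,W_2^2\big(q(\cdot|U),p(\cdot|U)\big).
\]
\end{corollary}

The last term is the one bounded in \eqref{eq:li}. Both training errors thus enter per coordinate.

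Two extensions need no further argument. First, $U$ may be any statistic of $X$ from which $f(X)$ can be computed, such as a hidden layer, because the proofs of the theorems use only $\E|m(X)-\E[m(X)|U]|^2\le\delta d\sigma^2$. Second, for an inverse problem $X=F(Y)+\sigma Z$ the results apply with $F(Y)$ in place of $Y$.

\subsection{Overview of Proof Idea}
Let $Y'$ be drawn from $q(\cdot|U)$, as by a perfectly trained second stage. Identity \eqref{eq:jeff} shows that $(X,Y')$ has relative entropy $O(d\sqrt\delta)$ with respect to $(X,Y)$. Such a bound does not by itself compare marginals. For example, an equal mixture of two very different product measures is within relative entropy $\log2$ of each component.

We use one more fact: the observation has \emph{exactly} the same law in the two pairs. Adding a little noise turns the entropy bound into a Fisher information bound, which splits over directions. So, in a typical direction $u$, the coordinate $\tX_u$ looks like $Y'_u$ plus independent Gaussian noise, even given all the other coordinates of $\tX$. It is also exactly $Y_u$ plus such noise. The same one-dimensional conditional density is then a Gaussian convolution in two ways, and deconvolution forces the two posteriors in direction $u$ to be close. This gives Theorem \ref{thm:every}. A second use of the same lemma compares $\tX$ with $X$. Locally, $U$ is then squeezed between two almost equally informative observations, which gives Theorem \ref{thm:main}.

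\section{Upper Bound for Unobserved Responses}\label{sec:design}
The results above concern quantities that are measured. In inpainting, matrix completion and regression, the uncertainty of interest concerns quantities that are not. These are also controlled when the design is random.

\subsection{New Technical Assumptions}
\begin{assumption}\label{a:design}
\textbf{(Random design).} The unknown $\Theta$ has an arbitrary law on a Polish space. The design points $A_0,A_1,\dots$ are i.i.d.\ in a Polish space and independent of $\Theta$. The responses are $Y_j=S(\Theta,A_j)\in\R^b$ for a measurable map $S$, and $\E|Y_0|^4\le Kb^2\sigma^4$. The data are $\cD_n=(A_j,X_j)_{1\le j\le n}$, where $X_j=Y_j+\sigma Z_j$ with independent standard Gaussian $Z_j$.
\end{assumption}

\begin{assumption}\label{a:fit}
\textbf{(Fitted values).} $U=(A_{1:n},f(\cD_n))$, where $\E|f(\cD_n)-\E[Y_{1:n}|\cD_n]|^2\le\delta nb\sigma^2$ and $\delta\in(0,1)$.
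\end{assumption}

For instance, $\Theta$ may be an image and $A_j$ the location of a random patch, with most of the image never observed. Assumption \ref{a:fit} concerns only the observed design points.

\subsection{Convergence guarantee}
\begin{theorem}\label{thm:design}
Let Assumption \ref{a:design} hold, let $\delta\in(0,1)$, and let $N\ge\delta^{-1/4}$ be an integer. For all but at most $2\delta^{1/8}N$ of the sample sizes $n\in\{N+1,\dots,2N\}$, every $f$ obeying Assumption \ref{a:fit} satisfies
\[
\frac1b\,\E\,W_2^2\big(\Law(Y_0|\cD_n,A_0),\ \Law(Y_0|U,A_0)\big)\le C_K\sigma^2\,\cR(\delta).
\]
\end{theorem}

The proof, in Appendix \ref{app:design}, removes a few samples where the previous proof added noise.

\section{Lower Bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
For every $b\ge1$ and $\delta\in(0,1)$ there are a multiple $d$ of $b$ and a prior on $\R^d$ with the following property. Let $\Pi$ select one of the $d/b$ consecutive coordinate blocks uniformly. For every $\sigma^2\in[1,2]$, some linear $f$ of operator norm at most $1/2$ satisfies Assumption \ref{a:mean} and
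\[
\E\,\cW^2\big(q(\cdot|X),q(\cdot|U)\big)\ge c\,\sigma^2\min\Big\{1,\frac b{\log(1/\delta)}\Big\}.
\]
\end{theorem}

One prior serves a whole interval of noise levels, so \eqref{eq:sharp} is sharp in both cases of Corollary \ref{cor:sharp}. Taking $b=\lceil\log(1/\delta)\rceil$ and using \eqref{eq:proj}, we obtain for every $\delta$ an example with
\[
\E\,W_2^2\big(q(\cdot|X),q(\cdot|U)\big)\ge c\,d\sigma^2 .
\]
This is the order of the error made by returning $X$ itself. The proof also shows that single-coordinate marginals can stay a constant apart in total variation, so that metric cannot replace $W_2$ in \eqref{eq:sharp}.

\section*{Conclusions}
For Gaussian observations, a regressor with excess risk $\delta$ per coordinate determines the posterior of typical blocks of size $o(\log(1/\delta))$, and in the worst case it determines no more. This holds uniformly over priors and dimensions, under either condition of Corollary \ref{cor:sharp}. A diffusion model conditioned on the regressor alone can therefore recover pixelwise and patchwise uncertainty. A guarantee for the joint law in Wasserstein distance requires more, such as access to $X$ or assumptions on the prior.

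Three questions remain. We do not know whether the set $\mathcal N$ is needed for irregular regressors. The exponent in \eqref{eq:var} has not been optimized, and we do not claim that it is sharp. Finally, our proofs use Gaussian noise, and the corresponding rates for other channels are open.

\begin{thebibliography}{99}\small
\bibitem{ho} J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem{song} Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{card} X. Han, H. Zheng and M. Zhou. CARD: Classification and regression diffusion models. \emph{NeurIPS}, 2022.
\bibitem{pmrf} G. Ohayon, T. Michaeli and M. Elad. Posterior-mean rectified flow: Towards minimum MSE photo-realistic image restoration. \emph{ICLR}, 2025.
\bibitem{li} M. Li. Non-asymptotic convergence bound of conditional diffusion models. arXiv:2508.10944, 2025.
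\bibitem{kwon} D. Kwon, Y. Fan and K. Lee. Score-based generative modeling secretly minimizes the Wasserstein distance. \emph{NeurIPS}, 2022.
\bibitem{fu} H. Fu, Z. Yang, M. Wang and M. Chen. Unveil conditional diffusion models with classifier-free guidance: A sharp statistical theory. arXiv:2403.11968, 2024.
\bibitem{tang} R. Tang, L. Lin and Y. Yang. Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. arXiv:2409.20124, 2024.
\bibitem{zhu} Q. Zhu. Finite-sample guarantees for fully discrete conditional diffusion models. arXiv:2610.13851, 2026.
\bibitem{cheng} H. Cheng, L. Kang, C. Yuan and C. Zhong. Diffusion representation learning for semi-supervised nonparametric estimation and inference. arXiv:2612.05571, 2026.
\bibitem{fp} P. Fearnhead and D. Prangle. Constructing summary statistics for approximate Bayesian computation: Semi-automatic approximate Bayesian computation. \emph{J. R. Stat. Soc. B} 74, 2012.
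\bibitem{chen} Y. Chen, D. Zhang, M. Gutmann, A. Courville and Z. Zhu. Neural approximate sufficient statistics for implicit models. \emph{ICLR}, 2021.
\bibitem{oko} K. Oko, L. Lin, Y. Cai and S. Mei. A statistical theory of contrastive pre-training and multimodal generative AI. arXiv:2501.04641, 2025.
\bibitem{linmei} L. Lin and S. Mei. A statistical theory of contrastive learning via approximate sufficient statistics. arXiv:2503.17538, 2025.
\bibitem{zhai} P. S. Zhai, M. Pachman, P. D. Shipley and J. Kim. Two-way guidance: Simultaneous learning of summary statistics for generative Bayes. arXiv:2610.12850, 2026.
\bibitem{manor} H. Manor and T. Michaeli. On the posterior distribution in denoising: Application to uncertainty quantification. \emph{ICLR}, 2024.
\bibitem{holley} R. Holley. Free energy in a Markovian model of a lattice spin system. \emph{Comm. Math. Phys.} 23, 1971.
\bibitem{gpv} M. Z. Guo, G. C. Papanicolaou and S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. \emph{Comm. Math. Phys.} 118, 1988.
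\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 2008.
\bibitem{bp} J. Barbier and D. Panchenko. Strong replica symmetry in high-dimensional optimal Bayesian inference. \emph{Comm. Math. Phys.} 393, 2022.
\bibitem{nguyen} X. Nguyen. Convergence of latent mixing measures in finite and infinite mixture models. \emph{Ann. Statist.} 41, 2013.
\bibitem{dm} J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. \emph{J. Multivariate Anal.} 122, 2013.
\bibitem{mr} D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.} 37, 2007.
\bibitem{gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.
\bibitem{villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
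\bibitem{mh} J. Milnor and D. Husemoller. \emph{Symmetric Bilinear Forms}. Springer, 1973.
\end{thebibliography}

\appendix
\section{Proof details of the upper bounds}
By scaling we take $\sigma=1$. Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $U$, and let $\xi$ be independent of all these variables. The two pairs are exchangeable, and
\[
\Law(Y'|X,X')=q_{X'},\qquad\Law(Y'|X,\xi)=q(\cdot|U).
\]
Put $\bar m=\E[m(X)|U]$. Assumption \ref{a:mean} gives
\begin{equation}\label{eq:copy}
\E|m(X)-m(X')|^2=2\,\E|m(X)-\bar m|^2\le2\delta d .
\end{equation}

\subsection{From excess risk to relative entropy}
\begin{lemma}\label{lem:kl}
$\E\,\KL\big(\Law(X|Y')\,\|\,N(Y',I)\big)=\KL\big(\Law(X,Y')\,\|\,\Law(X,Y)\big)\le2\sqrt\delta\,d$.
\end{lemma}

\noindent\textbf{Proof.} The equality is the chain rule, since $Y'\sim\pi$. Conditioning instead on $X$ and using convexity, the middle term is at most $\E\,\KL(q_{X'}\|q_X)$. By exchangeability and \eqref{eq:jeff}, this equals
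\[
\tfrac12\E\ip{X-X'}{m(X)-m(X')}=\E\ip{X}{m(X)-\bar m}=\E\ip{X-m(X)}{m(X)-\bar m}+\E|m(X)-\bar m|^2 .
\]
The vector $X-m(X)=\E[Z|X]$ has second moment at most $d$. The Cauchy--Schwarz inequality and \eqref{eq:copy} give the bound $(\sqrt\delta+\delta)d$. \qed

\subsection{Identification of the posterior in one direction}
\begin{lemma}\label{lem:lines}
Let $\nu,\nu^*$ be probability measures on $\R$ and let $s>0$. For $\lambda\in\R$ put
\[
H(\lambda)=\int\Big|\int e^{i\lambda y}\varphi_s(w-y)\,(\nu-\nu^*)(dy)\Big|\,dw .
\]
Then $H(\lambda)\le\sqrt{2H(0)}\;e^{s\lambda^2/2}$.
\end{lemma}

\noindent\textbf{Proof.} Clearly $H\le2$. The function $F(z)=\int\varphi_s(z-y)(\nu-\nu^*)(dy)$ is entire and bounded on horizontal strips. Since $\varphi_s(w+is\lambda-y)=\varphi_s(w-y)e^{s\lambda^2/2-i\lambda(w-y)}$, we have
\[
\int|F(w+is\lambda)|\,dw=e^{s\lambda^2/2}H(\lambda).
\]
Take a measurable $\chi$ with compact support and $|\chi|\le1$, and set $F_\chi(z)=\int\chi(w)F(w+z)\,dw$. This function is also entire and bounded on horizontal strips. Its modulus is at most $H(0)$ on the real axis and at most $2e^{2s\lambda^2}$ on the line $\operatorname{Im}z=2s\lambda$. Hadamard's three-lines theorem gives $|F_\chi(is\lambda)|\le\sqrt{2H(0)}\,e^{s\lambda^2}$. Now take the supremum over $\chi$. \qed

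\begin{lemma}\label{lem:ident}
Let $V=Y+\sqrt s\,Z$ with $Z$ standard Gaussian and independent of $Y$. Let $Y^*$ be a random vector on the same probability space such that the law of $V$ given $Y^*=y$ has a positive $C^1$ density $r_y$. Put
\[
\zeta=\nabla\log r_{Y^*}(V)+(V-Y^*)/s .
\]
Then for every unit vector $u$ and every $\lambda\in\R$,
\[
\E\Big|\E\big[e^{i\lambda\ip u{Y^*}}\big|V\big]-\E\big[e^{i\lambda\ip uY}\big|V\big]\Big|\le3e^{s\lambda^2/2}\big(s\,\E\ip u\zeta^2\big)^{1/4}.
\]
\end{lemma}

\noindent\textbf{Proof.} Let $\alpha^2=s\,\E\ip u\zeta^2$. The left side is at most 2, so we may assume $\alpha\le1$. Subscripts $u$ and $\perp$ denote the components along $u$ and orthogonal to it.

Given $(Y^*,V_\perp)$, the variable $V_u$ has density proportional to $w\mapsto r_{Y^*}(wu+V_\perp)$. Its logarithmic derivative at $V_u$, minus that of $N(Y^*_u,s)$, is $\ip u\zeta$. The Gaussian logarithmic Sobolev inequality \cite{gross} bounds relative entropy with respect to $N(Y^*_u,s)$ by $s/2$ times the relative Fisher information. By Pinsker's and Jensen's inequalities, the expected $L^1$ distance between the two densities is therefore at most $\alpha$.

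Now condition only on $V_\perp$, and let $\nu^*=\Law(Y^*_u|V_\perp)$ and $\nu=\Law(Y_u|V_\perp)$. We have shown that the conditional law of $(Y^*_u,V_u)$ differs from $\nu^*(dy)\varphi_s(w-y)dw$ by a signed measure of total variation norm $a=a(V_\perp)$, where $\E a\le\alpha$. The conditional law of $(Y_u,V_u)$ is exactly $\nu(dy)\varphi_s(w-y)dw$, because $Z_u$ is independent of $(Y,V_\perp)$. The two pairs share their second coordinate, so $H(0)\le a$ in Lemma \ref{lem:lines}. Hence, whenever $|\chi|\le1$,
\[
\big|\E\big[\chi(V)\,(e^{i\lambda Y^*_u}-e^{i\lambda Y_u})\,\big|\,V_\perp\big]\big|\le a+H(\lambda)\le a+\sqrt{2a}\,e^{s\lambda^2/2}.
\]
Taking expectations and then the supremum over $\chi$ gives the bound $\alpha+\sqrt{2\alpha}\,e^{s\lambda^2/2}\le3\sqrt\alpha\,e^{s\lambda^2/2}$. \qed

\subsection{Fisher information bounds}
Given $(X,\tX)$, draw $Y''$ from $q(\cdot|\tX)$.

\begin{lemma}\label{lem:fisher}
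Lemma \ref{lem:ident} applies in each of the following cases, with the stated bound on $\zeta$.
\begin{itemize}
\item[(i)] For $(V,Y^*,s)=(\tX,Y',1+\tau)$, we have $s\,\E|\zeta|^2\le4\tau d$.
\item[(ii)] For $(V,Y^*,s)=(X,Y'',1)$, we have $\E|\zeta|^2\le\varepsilon d$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} (i) Fix $y$, and let $\mu=\Law(X|Y'=y)$ and $\gamma=N(y,I)$. Then $r_y=\mu*\varphi_\tau$ is smooth and positive. Let $\mu^w$ and $\gamma^w$ be the probability measures proportional to $\varphi_\tau(w-x)\mu(dx)$ and $\varphi_\tau(w-x)\gamma(dx)$. Differentiating the convolutions shows that, at $V=w$,
\[
\zeta=\nabla\log(\mu*\varphi_\tau)(w)-\nabla\log(\gamma*\varphi_\tau)(w)=\frac1\tau\int x\,(\mu^w-\gamma^w)(dx).
\]
The measure $\gamma^w$ is Gaussian with covariance $(\tau/s)I$. The variational formula for relative entropy, applied to linear functions, gives
\[
\Big|\int x\,(\mu^w-\gamma^w)(dx)\Big|^2\le\frac{2\tau}s\,\KL(\mu^w\|\gamma^w).
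\]
The chain rule gives $\int\KL(\mu^w\|\gamma^w)r_y(w)\,dw\le\KL(\mu\|\gamma)$. Averaging over $y$ and using Lemma \ref{lem:kl}, we obtain $s\,\E|\zeta|^2\le(2/\tau)\,2\sqrt\delta\,d=4\tau d$.

(ii) Let $\tilde m(w)=\E[Y|\tX=w]$, and let
\[
k(w,y)=\frac{\varphi_{1+\tau}(w-y)}{(\pi*\varphi_{1+\tau})(w)}
\]
be the density of $q(\cdot|\tX=w)$ with respect to $\pi$. Since $Y''\sim\pi$,
\[
r_y(x)=(\pi*\varphi_1)(x)\int k(x+v,y)\varphi_\tau(v)\,dv .
\]
We have $\nabla\log(\pi*\varphi_1)(x)=m(x)-x$ and $\nabla_w\log k(w,y)=(y-\tilde m(w))/(1+\tau)$. We may differentiate under the integral. Indeed, $k(\cdot,y)$ is log-concave and so grows at most exponentially, while $\tilde m$ is the gradient of a convex function of at most quadratic growth and so grows at most linearly. The result is
\[
\zeta=m(X)-Y''+\E\Big[\frac{Y''-\tilde m(\tX)}{1+\tau}\,\Big|\,X,Y''\Big]
=\E\Big[m(X)-\tilde m(\tX)-\frac\tau{1+\tau}\big(Y''-\tilde m(\tX)\big)\,\Big|\,X,Y''\Big].
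\]
The vector $Y''-\tilde m(\tX)$ is centered given $(X,\tX)$, and its second moment is $\mmse(1+\tau)\le(1+\tau)d$. Also $\tilde m(\tX)=\E[m(X)|\tX]$, so
\begin{equation}\label{eq:J}
\E|m(X)-\tilde m(\tX)|^2=\mmse(1+\tau)-\mmse(1)=Jd .
\end{equation}
Jensen's inequality and orthogonality give $\E|\zeta|^2\le(J+\tau^2)d\le\varepsilon d$. \qed

\subsection{Comparison of characteristic functions}
Suppose that $|h|,|h'|\le1$ and that $h'$ is $\mathcal G$-measurable. Taking expectations in $|h|^2\ge|h'|^2+2\operatorname{Re}(\overline{h'}(h-h'))$ gives
\begin{equation}\label{eq:sand}
\E|h|^2\ge\E|h'|^2-2\,\E\big|\E[h|\mathcal G]-h'\big| .
\end{equation}

\begin{lemma}\label{lem:char}
Let $\omega\in\R^b$. Let $h_X,h_U,h_{\tX}$ be the conditional expectations of $e^{i\ip\omega{\Pi Y}}$ given $(X,\Pi)$, $(U,\Pi)$ and $(\tX,\Pi)$, respectively. Then
\begin{align}
\E\big|\E[h_U|\tX,\Pi]-h_{\tX}\big|^2&\le15\,e^{|\omega|^2}(b\kappa\tau)^{1/4},\label{eq:c1}\\
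\E|h_X-h_U|^2&\le15\,e^{|\omega|^2}(b\kappa\varepsilon)^{1/4}.\label{eq:c2}
\end{align}
\end{lemma}

\noindent\textbf{Proof.} Assume $\omega\ne0$. For each value of $\Pi$, use Lemma \ref{lem:ident} with $\lambda=|\omega|$ and $u=\Pi^\top\omega/|\omega|$. By Assumption \ref{a:block},
\[
\E\ip u\zeta^2\le\E|\Pi\zeta|^2\le\kappa(b/d)\,\E|\zeta|^2 .
\]
We also have $\E[e^{i\ip\omega{\Pi Y'}}|\tX,\Pi]=\E[h_U|\tX,\Pi]$ and $\E[e^{i\ip\omega{\Pi Y''}}|X,\Pi]=\E[h_{\tX}|X,\Pi]$. Since $s\le2$, Lemma \ref{lem:fisher} and Jensen's inequality in $\Pi$ yield
\begin{align*}
e_1&:=\E\big|\E[h_U|\tX,\Pi]-h_{\tX}\big|\le3e^{|\omega|^2}(4b\kappa\tau)^{1/4},\\
e_2&:=\E\big|\E[h_{\tX}|X,\Pi]-h_X\big|\le3e^{|\omega|^2}(b\kappa\varepsilon)^{1/4}.
\end{align*}
The left side of \eqref{eq:c1} is at most $2e_1$. Two applications of \eqref{eq:sand} give
\[
\E|h_U|^2\ge\E|h_{\tX}|^2-2e_1\ge\E|h_X|^2-2e_1-2e_2 .
\]
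Since $h_U=\E[h_X|U,\Pi]$, it follows that $\E|h_X-h_U|^2=\E|h_X|^2-\E|h_U|^2\le2(e_1+e_2)$. This proves \eqref{eq:c2}, as $\tau\le\varepsilon$ and $6(\sqrt2+1)<15$. \qed

\subsection{From characteristic functions to the Wasserstein distance}
\begin{lemma}\label{lem:fourier}
Let $\mu_1,\mu_2$ be random probability measures on $\R^b$. Suppose that each mean measure $\E\mu_j$ is the law of a sum $G_j+D_j$, where $\E|G_j|^4\le Kb^2$ and $\E|D_j|^2\le a\le2b$. For $\ell\ge b$, let $\beta(\ell)$ be the average of $\E|\hat\mu_1(\omega)-\hat\mu_2(\omega)|^2$ over the cube $Q_\ell=[-\sqrt{\ell/b},\sqrt{\ell/b}]^b$. Then
\begin{equation}\label{eq:four}
\E\,W_2^2(\mu_1,\mu_2)\le C_Kb\qquad\text{and}\qquad
\E\,W_2^2(\mu_1,\mu_2)\le C_K\Big(\frac{b^2}\ell+a+\ell e^{\ell/2}\sqrt{\beta(\ell)}\Big).
\end{equation}
If $b=1$, then also $\E|\Var\mu_1-\Var\mu_2|\le C_K(\beta(1)^{1/9}+\sqrt a)$.
\end{lemma}

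\noindent\textbf{Proof.} The first bound follows from the second moments. Let $\Xi$ have independent coordinates with density proportional to $(\sin(x/6)/x)^6$. Its characteristic function vanishes outside $[-1,1]^b$, and $\E|\Xi|^4\le Cb^2$. Put $h=\sqrt{b/\ell}\le1$, and let $\rho_j$ be the density of $\mu_j*\Law(h\Xi)$. Then
\begin{equation}\label{eq:smooth}
W_2^2(\mu_j,\rho_j)\le Cb^2/\ell,\qquad W_2^2(\rho_1,\rho_2)\le2\int|y|^2|\rho_1-\rho_2|\,dy ,
\end{equation}
where the second inequality is \cite[Theorem 6.15]{villani}.

Let $B_R$ be the centered ball of radius $R$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{equation}\label{eq:in}
\E\int_{B_R}|y|^2|\rho_1-\rho_2|\le R^2\big(\operatorname{vol}(B_R)\,(\pi h)^{-b}\beta(\ell)\big)^{1/2}.
\end{equation}
One of three summands has at least a third of the norm of their sum. Hence, by Markov's inequality,
\begin{equation}\label{eq:out}
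\E\int_{B_R^c}|y|^2\rho_j\le9\,\E\big[|G_j|^21_{|G_j|>R/3}+|D_j|^2+|h\Xi|^21_{|h\Xi|>R/3}\big]\le\frac{C_Kb^2}{R^2}+9a .
\end{equation}
Take $R^2=\ell$. Since $\operatorname{vol}(B_R)\le(2\pi eR^2/b)^{b/2}$, we have $\operatorname{vol}(B_R)(\pi h)^{-b}\le(2\ell/b)^b\le e^\ell$. Now \eqref{eq:smooth}--\eqref{eq:out} give the second bound.

For the last claim, take $b=\ell=1$ and $R=\beta(1)^{-1/9}$, letting $R\to\infty$ if $\beta(1)=0$. Then $\E\,W_2^2(\rho_1,\rho_2)\le C_K(\beta(1)^{2/9}+a)$. The standard deviations of $\rho_1$ and $\rho_2$ differ by at most $W_2(\rho_1,\rho_2)$, and their second moments are at most $C_K$. Since $\Var\mu_1-\Var\mu_2=\Var\rho_1-\Var\rho_2$, the Cauchy--Schwarz inequality finishes the proof. \qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:every}}
For Theorem \ref{thm:main} take $(V,\eta)=(X,\kappa\varepsilon)$, and for Theorem \ref{thm:every} take $(V,\eta)=(\tX,\kappa\tau)$. In both cases set
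\[
\mu_1=\Law\big(\Pi(Y-V)\,|\,V,\Pi\big),\qquad\mu_2=\Law\big(\Pi(Y'-V)\,|\,V,\Pi\big).
\]
We have $\Law(Y'|X)=q(\cdot|U)$, and $(Y',\tX)$ has the same law as $(Y,\widehat X)$ by exchangeability. So in both theorems the quantity to be bounded is $b^{-1}\E\,W_2^2(\mu_1,\mu_2)$.

Let $Z'=X'-Y'$. Then $Y-X=-Z$ and
\[
Y'-X=\big(\E[Z'|X']-Z'-\E[Z|X]\big)+\big(m(X')-m(X)\big).
\]
Replacing $X$ by $\tX$ adds the term $-\sqrt\tau\xi$. We have $\E|\Pi Z|^4\le3b^2$, and conditional expectation contracts $L^4$. Thus the moment hypothesis of Lemma \ref{lem:fourier} holds with $K=3\cdot4^4$, $D_1=0$ and $D_2=\Pi(m(X')-m(X))$. By \eqref{eq:copy} we may take $a=2b\kappa\delta\le2b\min\{1,\eta\}$.

A common translation does not change $|\hat\mu_1-\hat\mu_2|$, and $|\omega|^2\le\ell$ on $Q_\ell$. Lemma \ref{lem:char} therefore gives
\begin{equation}\label{eq:beta}
\beta(\ell)\le15\,e^\ell(b\eta)^{1/4}\qquad\text{for all }\ell\ge b.
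\end{equation}
Choose $\ell=\frac1{16}\log(1/\eta)$. If $\ell<b$, then $\cR(\eta)\ge1/16$ and the first bound in \eqref{eq:four} suffices. If $\ell\ge b$, the second bound gives
\[
\E\,W_2^2(\mu_1,\mu_2)\le C\Big(\frac{b^2}\ell+be^{-16\ell}+\ell^{9/8}e^{-\ell}\Big)\le\frac{Cb^2}\ell\le Cb\,\cR(\eta).
\]
This proves \eqref{eq:main} and Theorem \ref{thm:every}. The last claim of Lemma \ref{lem:fourier}, together with \eqref{eq:beta} at $\ell=1$, gives \eqref{eq:var}. \qed

\subsection{Proof of Corollary \ref{cor:sharp}}
In case (a), recall that $\tilde m(\tX)$ is the best approximation of $m(X)$ by a function of $\tX$. By \eqref{eq:J},
\[
Jd\le\E|m(X)-f(\tX)|^2\le2\delta d+2\,\E|f(X)-f(\tX)|^2\le2\delta d+2\delta^{-1/8}\tau d .
\]
Hence $\varepsilon\le5\delta^{1/8}$.

For case (b), let $J(w)$ be the value of $J$ at noise variance $w$, and put $\mathcal N=\{w:J(w)>\sqrt\tau\}$. A change of variables and the bound $0\le\mmse(w)\le wd$ give
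\[
\int_v^{2v}J(w)\,dw=\frac1d\Big(\int_{2v}^{2(1+\tau)v}-\int_v^{(1+\tau)v}\Big)\frac{\mmse(w)}{w}\,dw\le2\tau v .
\]
By Markov's inequality, $\mathcal N\cap[v,2v]$ has measure at most $2\sqrt\tau\,v=2\delta^{1/8}v$. Outside $\mathcal N$ we have $\varepsilon\le2\delta^{1/8}$.

Finally, $\cR(5\delta^{1/8})\le C\,\cR(\delta)$. Indeed, $5\delta^{1/8}\le\delta^{1/16}$ when $\delta\le5^{-16}$, and $\cR(\delta)\ge1/26$ otherwise. Now apply Theorem \ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:design}}\label{app:design}
Take $\sigma=1$, $\tau=\delta^{1/4}$ and $\ell=\frac1{16}\log(1/\tau)$. Both random measures in the statement have mean measure $\Law(Y_0)$, so Lemma \ref{lem:fourier} applies with $a=0$. If $\ell<b$, then $\cR(\delta)\ge1/64$ and the first bound in \eqref{eq:four} suffices. Assume from now on that $\ell\ge b$.

\medskip\noindent\textbf{Step 1: the exceptional sample sizes.}
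Let $h_j(\omega)=\E[e^{i\ip\omega{Y_0}}|\cD_j,A_0]$, and let $v_j$ be the average of $\E|h_j(\omega)|^2$ over $Q_\ell$. Since $h_j(\omega)$ is a martingale, $v_j$ is nondecreasing, with values in $[0,1]$. Put $r=\lceil\tau N\rceil$, so that $r\le N$ and $r\le2\tau N$. Telescoping gives
\[
\sum_{n=N+1}^{2N}(v_n-v_{n-r})\le r .
\]
Hence $v_n-v_{n-r}\le\sqrt\tau$ for all but at most $2\sqrt\tau N$ values of $n$. This condition does not involve $f$. Fix an $n$ that satisfies it.

\medskip\noindent\textbf{Step 2: one sample carries little entropy.}
Let $(\Theta',\cD_n')$ be a conditionally independent copy of $(\Theta,\cD_n)$ given $U$. The two data sets have the same design, because $U$ contains it. For a fixed design, the posterior of $\Theta$ is an exponential family in $X_{1:n}$ with statistic $Y_{1:n}$. So \eqref{eq:jeff} holds for these posteriors with $m=\E[Y_{1:n}|\cD_n]$. The proof of Lemma \ref{lem:kl}, with $d=nb$, then gives
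\[
\KL\big(\Law(\Theta',\cD_n)\,\|\,\Law(\Theta,\cD_n)\big)\le2\tau^2nb .
\]
Let $P_\theta$ be the law of $(A_1,X_1)$ given $\Theta=\theta$. By the chain rule the left side equals $\sum_{j\le n}k_j$, where
\[
k_j=\E\,\KL\big(\Law(A_j,X_j|\Theta',\cD_{j-1})\,\|\,P_{\Theta'}\big)\ge0 .
\]
Therefore some $j$ with $n-r<j\le n$ satisfies $k_j\le2\tau^2nb/r\le4\tau b$.

\medskip\noindent\textbf{Step 3: deconvolution.}
Let $\nu=\Law(\Theta|\cD_{j-1})$ and $\nu'=\Law(\Theta'|\cD_{j-1})$. The law of $(A_j,X_j)$ given $\cD_{j-1}$ is $\int P_\theta\,\nu(d\theta)$. Averaging over $\Theta'$ in $k_j$ and using joint convexity, we get
\[
\E\,\KL\Big(\int P_\theta\,\nu(d\theta)\,\Big\|\int P_\theta\,\nu'(d\theta)\Big)\le4\tau b .
\]
Let $h_U(\omega)=\E[e^{i\ip\omega{Y_0}}|U,A_0]$. The integrals of $\theta\mapsto e^{i\ip\omega{S(\theta,A_0)}}$ against $\nu$ and $\nu'$ are $h_{j-1}(\omega)$ and $\E[h_U(\omega)|\cD_{j-1},A_0]$, respectively. Test the two mixtures against the functions $(a,x)\mapsto\chi(a)e^{i\ip\omega x}$ with $|\chi|\le1$. The noise contributes a factor $e^{-|\omega|^2/2}$, so Pinsker's inequality gives
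\[
\E\big|\E[h_U(\omega)|\cD_{j-1},A_0]-h_{j-1}(\omega)\big|\le e^{|\omega|^2/2}\sqrt{8\tau b}.
\]
Since $h_U=\E[h_n|U,A_0]$, inequality \eqref{eq:sand} yields
\[
\E|h_n-h_U|^2=\E|h_n|^2-\E|h_U|^2\le\E|h_n|^2-\E|h_{j-1}|^2+2e^{|\omega|^2/2}\sqrt{8\tau b}.
\]
Average over $Q_\ell$ and use $j-1\ge n-r$. This gives $\beta(\ell)\le7e^{\ell/2}\sqrt{\tau b}\le7\sqrt\ell\,e^{-7\ell}$. The second bound in \eqref{eq:four} is then at most $C_Kb^2/\ell\le C_Kb\,\cR(\delta)$. \qed

\section{Proof of Theorem \ref{thm:lower}}
A hidden sign will select one of two interlaced lattices, which supports every block but one. The remaining block stores the sign. Noise makes the two lattices almost indistinguishable, so the regressor can discard the sign at little cost.

We use the Conway--Thompson theorem \cite[Chapter II, Theorem 9.5]{mh} in the following form. There is an absolute constant $c_0>0$ such that every $\R^b$ contains a self-dual lattice $\mathcal L_0$ whose shortest nonzero vector has length $\lambda$ with $\lambda^2\ge c_0b$.

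\medskip\noindent\textbf{Step 1: the lattices.}
Let $n=\lceil2/\delta\rceil$ and $T^2=C_0(b+\log(1/\delta))$, where $C_0$ is a large absolute constant. Put $\mathcal L=(2\pi\lambda/T)\mathcal L_0$. Its frequency lattice $\Omega=2\pi\mathcal L^*=(T/\lambda)\mathcal L_0$ has shortest length $T$. Let $v_+=0$, and let $v_-$ be half of a shortest vector of $\mathcal L$. By the triangle inequality, the cosets $\mathcal L+v_+$ and $\mathcal L+v_-$ are at distance $\rho=\pi\lambda^2/T$. Thus
\begin{equation}\label{eq:rho}
\rho^2\ge\frac{c\,b^2}{b+\log(1/\delta)}\ge c\,b\,\cR(\delta).
\end{equation}
By volume comparison, $\Omega$ has at most $(2j+3)^b$ points of norm below $(j+1)T$. For $C_0$ large enough, it follows that
\[
\alpha:=\sum_{\omega\in\Omega\setminus\{0\}}(1+|\omega|)e^{-|\omega|^2/4}\le\sum_{j\ge1}(2j+3)^b\big(1+(j+1)T\big)e^{-j^2T^2/4}\le e^{-T^2/8}\le\frac1{100n}.
\]

\medskip\noindent\textbf{Step 2: one block.}
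Let $\nu_\pm$ be the probability measure on $\mathcal L+v_\pm$ with weights proportional to $e^{-|y|^2/2}$. For $\sigma^2\in[1,2]$ put $w=\sigma^2/(1+\sigma^2)\in[1/2,1)$ and $z=x/(1+\sigma^2)$. Completing the square and applying Poisson summation,
\[
\sum_{y\in\mathcal L+v_\pm}e^{-\frac{|y|^2}2-\frac{|x-y|^2}{2\sigma^2}}
=e^{-\frac{|x|^2}{2(1+\sigma^2)}}\sum_{y\in\mathcal L+v_\pm}e^{-\frac{|y-z|^2}{2w}}
\ \propto\ \varphi_{1+\sigma^2}(x)\,\vartheta(z-v_\pm),
\]
where $\vartheta(z)=\sum_{\omega\in\Omega}e^{-w|\omega|^2/2}\cos\ip\omega z$. Both $|\vartheta-1|$ and $|\nabla\vartheta|$ are at most $\alpha$. This has two consequences.
\begin{itemize}
\item[(i)] The ratio of $\nu_\pm*\varphi_{\sigma^2}$ to $\varphi_{1+\sigma^2}$ lies between $\frac{1-\alpha}{1+\alpha}$ and $\frac{1+\alpha}{1-\alpha}$. So the two output densities are within $5\alpha$ of each other in $L^1$.
\item[(ii)] The posterior mean under $\nu_\pm$ equals $z+w\nabla\log\vartheta(z-v_\pm)$, which is within $2\alpha$ of $x/(1+\sigma^2)$.
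\end{itemize}

\medskip\noindent\textbf{Step 3: the prior and the regressor.}
Let $d=(n+1)b$ and let $B$ be a uniform random sign. Set $Y^{(0)}=(B,0,\dots,0)\in\R^b$. Given $B$, let the blocks $Y^{(1)},\dots,Y^{(n)}$ be independent with law $\nu_B$. Define
\[
f(x)=\frac1{1+\sigma^2}\big(0,x^{(1)},\dots,x^{(n)}\big).
\]
This map is linear with operator norm at most $1/2$. For $j\ge1$, the mean $\E[Y^{(j)}|X]$ is an average of the two means in (ii). The excess risk of $f$ is therefore at most $1+4n\alpha^2\le2\le\delta d\sigma^2$, so Assumption \ref{a:mean} holds.

\medskip\noindent\textbf{Step 4: the error.}
The quantity $\E|\E[B|U]|$ is half the $L^1$ distance between the two conditional laws of $(X^{(1)},\dots,X^{(n)})$ given $B$. By (i), it is at most $5n\alpha/2\le1/40$. On the other hand,
\[
\E\big|\E[B|X]\big|\ge\E\big[B\operatorname{sign}X^{(0)}_1\big]=P\big(|N(0,1)|<1/\sigma\big)>\tfrac12 .
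\]
Hence $\E|P(B=1|X)-P(B=1|U)|\ge1/5$.

For each $j\ge1$, the event $\{B=1\}$ coincides with $\{Y^{(j)}\in\mathcal L\}$. Any coupling of $\Law(Y^{(j)}|X)$ and $\Law(Y^{(j)}|U)$ must therefore move a mass of at least $|P(B=1|X)-P(B=1|U)|$ across a distance of at least $\rho$. Averaging over the $n+1$ blocks gives
\[
\E\,\cW^2\big(q(\cdot|X),q(\cdot|U)\big)\ge\frac n{n+1}\cdot\frac{\rho^2}{5b}.
\]
By \eqref{eq:rho} and $\sigma^2\le2$, this is at least $c\sigma^2\cR(\delta)$. \qed

\end{document}
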